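# The Cost of Tracking a Steady Membrane Temperature Difference in the Direct Contact Membrane Distillation Parabolic System

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the regulation of the temperature difference along the membrane of a Direct Contact Membrane Distillation (DCMD) module. The model is linear, the channels have width $1$ and length $L$, the controls act at their ends, and the references do not depend on time. First, the problem is reduced to approximation by real exponential sums with bounded coefficients. Then we determine the size of the temperatures needed to track, within a fixed $L^2$ error $\varepsilon\in(0,1)$, every $r\in H_0^1(0,L)$ with $\|r\|\le1$ and $\|r'\|\le\xi$. As $\xi\to\infty$, this size is $\exp\bigl((1+o(1))\,\xi/(\kappa\varepsilon)\bigr)$, with an explicit constant $\kappa\asymp e^{-\nu L}$. Here $\nu=\pi/2$ for a control at the feed outlet. For controls at all four ports, $\nu=\pi/4$ if the signed Péclet numbers agree and $\nu=\pi/8$ otherwise. Finally, outside balanced counter-current operation, we prove that holding a unit temperature difference within a fixed root mean square error $\varepsilon<1$ has a cost that is doubly exponential in $L$. The lower bounds hold for every control law with finite-energy trajectories.

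## 1. Introduction

In a DCMD module, warm salt water and cold fresh water flow on the two sides of a hydrophobic membrane. Production is driven by the temperature difference across the membrane, but the operator can act only at the ends of the two channels. A dynamical model of the process was validated experimentally in [2]. Ghattassi, Laleg and Vivalda [5] analyzed a two-dimensional parabolic model and studied the tracking of its outlet temperatures by a flux control at the feed outlet. In their conclusion, they propose to extend the design to the temperature difference across the membrane.

Several earlier works bear on this question. The cost of approximate controllability of the heat equation was estimated in [4]. Bárcena-Petisco and Zuazua [1] proved approximate tracking of boundary traces in every dimension. In one dimension, they bounded its cost for Lipschitz functions of time by $\exp(C\varepsilon^{-1/s})$, for any $s\in(0,1)$. For elliptic equations, Rüland and Salo [9] bounded the cost of Runge approximation by $\exp(C\varepsilon^{-\mu})$ and showed by an example that exponential growth is necessary. These estimates do not identify the constant in the exponential or its dependence on the geometry.

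In approximation theory, Jackson-type rates for exponential sums go back to [6], and Trefethen [11] proved exponential growth of the coefficients in a Müntz approximation problem. He also showed [10] that analytic continuation along a channel loses accurate digits at the rate $e^{-\pi x/2}$. The same decay of harmonic measure is behind our dependence on $L$.

The aim of this paper is to determine how far the extension proposed in [5] can go, for references that do not depend on time. For three sets of actuators, Theorem 4.4 gives the exact constant in the exponential cost, at fixed accuracy and large wave number. This constant does not depend on the physical coefficients, with one exception: actuating the permeate in addition to both feed ports improves it exactly when the signed Péclet numbers differ. The co-current case with equal Péclet numbers, shown in [5] to be diagonalizable, is therefore the least favorable one. Theorem 4.5 shows that, outside balanced counter-current operation, even a uniform set point requires temperatures that are doubly exponential in $L$.

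The paper is organized as follows. Section 2 describes the model and the tracking problem. Section 3 expresses the steady states through exponential sums. The two theorems are proved in Section 4, using two estimates established in Appendix A. Section 5 gives numerical values, and Section 6 discusses what remains open.

## 2. Mathematical model and tracking problem

Let $\Omega=(0,1)\times(0,L)$. We denote by $f$ and $p$ the feed and permeate temperatures, and by
$$\theta(t,y)=f(t,1,y)-p(t,1,y)$$
their difference across the membrane. The model of [5] is
$$
\begin{cases}
\partial_tf=\alpha_f(\Delta f-2b_f\partial_yf),\quad \partial_tp=\alpha_p(\Delta p-2b_p\partial_yp)&\text{in }\Omega,\\
\partial_xf=\partial_xp=0&\text{at }x=0,\\
\partial_xf=-\gamma_f\theta,\quad \partial_xp=\gamma_p\theta&\text{at }x=1.
\end{cases}\tag{2.1}
$$
Here $\alpha_j,\gamma_j>0$ for $j\in\{f,p\}$, and $2b_j=\beta_j/\alpha_j$ is the signed Péclet number. We have $b_f>0$. The flow is co-current if $b_p>0$ and counter-current if $b_p<0$.

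Each channel has two *ports*. Its inlet is at $y=0$ if $b_j>0$ and at $y=L$ otherwise, and its outlet is at the other end. At an uncontrolled inlet the temperature is a constant $T_j$, and at an uncontrolled outlet the normal derivative vanishes. We choose the temperature scale so that $T_p=0$. At a *controlled* port we impose no condition, so that every type of actuator is covered.

We study three configurations and attach three numbers to each.

| | Controlled ports | $\ell$ | $d$ | $\nu=\frac{\pi\ell}{2dL}$ |
|---|---|---|---|---|
| (a) | the feed outlet, which is the actuator of [5] | $L$ | $1$ | $\pi/2$ |
| (b) | both feed ports; or all four ports, with $b_f=b_p$ | $L/2$ | $1$ | $\pi/4$ |
| (c) | all four ports, with $b_f\ne b_p$ | $L/2$ | $2$ | $\pi/8$ |

The constant that governs the cost is
$$\kappa=\kappa(\ell,d)=\frac2d\sum_{k\ge1,\ k\text{ odd}}\frac1{\cosh\bigl(k\pi\ell/(2d)\bigr)}.\tag{2.2}$$
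Notice that $\kappa\sim(4/d)e^{-\nu L}$ as $L\to\infty$.

Let $\mathbf X=L^2(\Omega)^2$, and let $\mathbf V$ consist of the pairs in $H^1(\Omega)^2$ whose components vanish at their inlets. For $w=(w_f,w_p)=(f,p)$, put
$$\mathfrak a(w,\phi)=\sum_j\frac1{\gamma_j}\int_\Omega\bigl(\nabla w_j\cdot\nabla\phi_j+2b_j(\partial_yw_j)\phi_j\bigr)+\int_0^L\bigl[(f-p)(\phi_f-\phi_p)\bigr](1,y)\,dy.$$
When $\phi=w\in\mathbf V$, the advection terms reduce to nonnegative integrals over the outlets. Hence $\mathfrak a$ is coercive on $\mathbf V$.

A *trajectory* is a real function $w\in C([0,\infty);\mathbf X)\cap L^2_{\rm loc}([0,\infty);H^1(\Omega)^2)$ that takes the prescribed values at the uncontrolled inlets and satisfies
$$\frac d{dt}\sum_j\frac1{\alpha_j\gamma_j}\int_\Omega w_j\phi_j+\mathfrak a(w,\phi)=0$$
for every $\phi\in\mathbf V$ vanishing at the controlled ports. A *steady state* is a trajectory that does not depend on time.

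Fix any initial state. For $r\in L^2(0,L)$, the best tracking error with temperatures of size $M$ is
$$E(r,M)=\inf\Bigl\{\limsup_{T\to\infty}\frac1T\int_0^T\|\theta(t)-r\|\,dt\ :\ w\text{ a trajectory},\ \limsup_{t\to\infty}\|w(t)\|_{\mathbf X}\le M\Bigr\}.$$
The infimum includes all open-loop and feedback laws that generate a trajectory, whether linear or not.

Unmarked norms and inner products are those of $L^2$. Constants $c,C>0$ may depend on the coefficients, on $T_f$, on a positive lower bound for $L$, and on auxiliary parameters such as $\eta$. They do not otherwise depend on $L$, except in Section 4.2.

## 3. Steady states of the system

### 3.1. Reduction to steady states

**Lemma 3.1.** *If $E(r,M)<E_0$, there is a steady state with $\|w\|_{\mathbf X}\le M+1$ and $\|\theta-r\|<E_0$. Conversely, every steady state with $\|w\|_{\mathbf X}\le M$ satisfies $E(r,M)\le\|\theta-r\|$.*

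*Proof.* Take an admissible trajectory whose error is less than $E_0$, and let $\bar w_T$ be its average over $(0,T)$. This average solves the stationary weak equation with a source of size $O(1/T)$ in $\mathbf X$. By the Lax–Milgram theorem, the problem on $\mathbf V$ with the same source has a solution $z_T$, of size $O(1/T)$ in $H^1$. For large $T$, the steady state $\bar w_T-z_T$ has the required properties.

Conversely, hold the port data of a steady state $w$ constant. The trajectory from the initial state $w_0$ is $w+\mathbb T_t(w_0-w)$, where $\mathbb T_t$ is the semigroup associated with $\mathfrak a$ on $\mathbf V$. By coercivity, the second term tends to zero in $\mathbf X$ and belongs to $L^2(0,\infty;\mathbf V)$. It therefore does not contribute to the averaged error. ∎

### 3.2. Removing the coupling

Let $D_j=-\partial_y^2+2b_j\partial_y$ on $L^2(0,L)$, with a Dirichlet condition at the inlet of channel $j$ and a Neumann condition at its outlet. For real $v$ in its domain, $\langle D_jv,v\rangle\ge\|v'\|^2\ge L^{-2}\|v\|^2$. Thus the series
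$$K=\sum_j\gamma_j\Bigl(D_j^{-1}+2\sum_{k\ge1}(D_j+\pi^2k^2)^{-1}\Bigr)\tag{3.1}$$
converges in norm, the $k$-th resolvent having norm at most $(\pi k)^{-2}$. The operator $K$ is compact and accretive, and
$$\|K\|\le C(1+L)^2,\qquad\|(I+K)^{-1}\|\le1.\tag{3.2}$$

We call *insulated state* a steady state $w^0=(f^0,p^0)$ of the problem in which the membrane integral is removed from $\mathfrak a$. We write $h=(f^0-p^0)(1,\cdot)$.

**Lemma 3.2.** *Steady states $w$ correspond bijectively to insulated states $w^0$ with the same inlet temperatures and outlet fluxes. Under this correspondence,*
$$(I+K)\theta=h,\qquad\|w-w^0\|_{H^1}\le C(1+L)^2\|\theta\|.$$

*Proof.* Let $V_j\theta$ be the variational solution of $\Delta v-2b_j\partial_yv=0$ with $\partial_xv(0,\cdot)=0$, $\partial_xv(1,\cdot)=\theta$, zero inlet temperature and zero outlet flux. The Poincaré and trace inequalities give $\|V_j\theta\|_{H^1}\le C(1+L)^2\|\theta\|$.

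The integral of $V_j\theta$ against $\cos(\pi k(1-x))$ over $0<x<1$ is $(D_j+\pi^2k^2)^{-1}\theta$. Hence $K\theta=\sum_j\gamma_j(V_j\theta)(1,\cdot)$. The correspondence is
$$f^0=f+\gamma_fV_f\theta,\qquad p^0=p-\gamma_pV_p\theta.$$
It is inverted by setting $\theta=(I+K)^{-1}h$. ∎

### 3.3. Exponential sums

Put $\mu_{j,k}=(b_j^2+\pi^2k^2)^{1/2}$ and $\Lambda_j=\{b_j\pm\mu_{j,k}:k\ge0\}$. We define a set $\Lambda$ and, for each function $H$ on $(-\ell,\ell)$, a function $H^\sharp$ on $(0,L)$:

- in configuration (a), $\Lambda=\{\pm\mu_{f,k}:k\ge0\}$ and $H^\sharp(y)=T_f+e^{b_fy}H(y)$;
- in configuration (b), $\Lambda=\Lambda_f$ and $H^\sharp(y)=H(y-L/2)$;
- in configuration (c), $\Lambda=\Lambda_f\cup\Lambda_p$ and $H^\sharp(y)=H(y-L/2)$.

In (b) and (c) the constant $T_f$ plays no role, and we set it to zero. We use the normalized exponentials $e_\lambda(\zeta)=e^{\lambda\zeta-|\operatorname{Re}\lambda|\ell}$.

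**Lemma 3.3.** *Every insulated state has $h=H^\sharp$, where $H=\sum_{\lambda\in\Lambda}a_\lambda e_\lambda$ is real, is odd in configuration* (a)*, and satisfies*
$$|a_\lambda|\le e^{CL}(1+|\lambda|)\|w^0\|_{\mathbf X}.$$
*Conversely, every real finite sum of this form, odd in* (a)*, with exponents $|\lambda|\le R$ and $R\ge1$, comes from a smooth insulated state with $\|w^0\|_{H^2}\le e^{CL}(1+R^2\sum|a_\lambda|)$.*

*Proof.* Expand each component in the functions $\cos(\pi k(1-x))$. The $k$-th coefficient solves $v''-2b_jv'-\pi^2k^2v=0$, so it is $e^{b_jy}$ times a combination of $e^{\pm\mu y}$, where $\mu=\mu_{j,k}\ge|b_j|$.

In $L^2(0,L)$, the cosine of the angle between $e^{\mu y}$ and $e^{-\mu y}$ is $\mu L/\sinh(\mu L)$, which stays away from $1$. The norm of each is at least $c\mu^{-1/2}$ times its maximum. This gives the coefficient bound. The series therefore converges uniformly up to $x=1$, locally in $0<y<L$, and we may take its trace.

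In configuration (a), we have $p^0=0$, and the coefficients of $f^0-T_f$ are multiples of $e^{b_fy}\sinh(\mu_{f,k}y)$. Thus $H$ is odd. For the converse, multiply each exponential by its cosine and assign it, with the appropriate sign, to a channel to which it belongs. ∎

Let $\lambda_n^0=\pi(n+\frac12)/d$. We say that a set of real numbers is *$d$-regular* if it has an increasing enumeration $(\lambda_n)_{n\in\mathbb Z}$ such that, for some $B\ge1$ and $c>0$,
$$|\lambda_n-\lambda_n^0|\le B,\qquad\lambda_{n+1}-\lambda_n\ge c(1+|n|)^{-2}.\tag{3.3}$$

**Lemma 3.4.** *In each configuration, $\Lambda$ is $d$-regular.*

*Proof.* We have $\mu_{j,k}=\pi k+b_j^2/(2\pi k)+O(k^{-3})$, which settles (a) and (b). In (c), two large exponents from different channels can be within distance $1$ only if their indices differ by a bounded integer $m$. For each such $m$,
$$(b_f\pm\mu_{f,k})-(b_p\pm\mu_{p,k+m})=(b_f-b_p\mp\pi m)\pm\frac{b_f^2-b_p^2}{2\pi k}\pm\frac{mb_p^2}{2\pi k^2}+O(k^{-3}).$$
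If the constant term vanishes, then $m\neq0$ because $b_f\ne b_p$, so the coefficient of $k^{-2}$ is nonzero. In every case the difference has modulus at least $ck^{-2}$ for large $k$. In particular $\Lambda_f\cap\Lambda_p$ is finite, and both conditions in (3.3) follow with $d=2$. ∎

## 4. Output tracking along the membrane

### 4.1. Two estimates for exponential sums

For $\zeta=y+is$ with $|y|<\ell$, define
$$\chi_{\ell,d}(\zeta)=\frac4\pi\sum_{k\ge1,\ k\text{ odd}}\frac{\sinh(k\pi\zeta/(2d))}{k\cosh(k\pi\ell/(2d))},\qquad\omega_{\ell,d}(y,s)=\operatorname{Im}\chi_{\ell,d}(y+is).$$
On $(-\ell,\ell)\times(0,2d)$, the function $\omega$ is the bounded harmonic function equal to $1$ on the sides $y=\pm\ell$ and to $0$ on the other two sides. Since $\chi(\zeta+2id)=-\chi(\zeta)$, we have $|\omega|\le1$ on the whole strip. The series also gives
$$\partial_s\omega(y,0)=\chi'(y)\ge\chi'(0)=\kappa(\ell,d).\tag{4.1}$$
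For $0\le u\le v$, we have $e^{u-v}\le\cosh u/\cosh v\le2e^{u-v}$. Summing geometric series, we obtain for $|y|\le\ell-\eta$
$$|\omega(y,s)|\le Ce^{-\pi(\ell-|y|)/(2d)},\qquad|\chi''(y+is)|\le C\chi'(y),\tag{4.2}$$
where $C$ depends only on $\eta>0$ and $d$.

The next two propositions are proved in Appendix A. In both, $\Lambda$ is any $d$-regular set with $d\in\{1,2\}$, and $N\ge2$. The constants do not depend on $\ell$ or $N$.

**Proposition 4.1.** *Let $0<\eta<\min(1,\ell)$ and $\omega=\omega_{\ell-\eta,d+\eta}$. Suppose that $H=\sum_{\Lambda}a_\lambda e_\lambda$ satisfies $|a_\lambda|\le(1+|\lambda|)e^N$ and $\|H\|_{L^2(-\ell,\ell)}\le1$. Then, for $|y|<\ell-\eta$ and $0<s\le d$,*
$$|H(y+is)|\le N^Cs^{-1/2}e^{N\omega(y,s)},\qquad\sum_\Lambda|a_\lambda|e_\lambda(y)\le N^Ce^{N\omega(y,d+\eta)}.$$

**Proposition 4.2.** *Let $0<\eta<1$ and $\kappa_+=\kappa(\ell+\eta,d)$, and suppose that $\kappa_+N\ge1$. For every real $\xi$ with $|\xi|\le(1-\eta)\kappa_+N$, there is a sum $P=\sum_{\lambda\in\Lambda,\,|\lambda|\le CN}a_\lambda e_\lambda$, depending continuously on $\xi$, such that*
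$$\sum|a_\lambda|\le N^Ce^N,\qquad\|e^{i\xi y}-P\|_{L^2(-\ell,\ell)}\le N^Ce^{-c\kappa_+N}.$$

The second proposition provides our controls.

**Lemma 4.3.** *Let $\eta$, $\kappa_+$ and $N$ be as in Proposition 4.2. Let $G(y)=\int e^{i\xi y}d\tau(\xi)$, where $\tau$ is a complex measure of total variation $A$, supported in $|\xi|\le(1-\eta)\kappa_+N$. Assume that $G$ is real, and odd in configuration* (a)*. Then there is a steady state with*
$$\|w\|_{\mathbf X}\le(1+A)N^Ce^N,\qquad\|(I+K)\theta-G^\sharp\|\le AN^Ce^{-c\kappa_+N}.$$
*Its inlet temperatures and outlet fluxes are smooth and satisfy the first bound in $L^2(0,1)$.*

*Proof.* Integrate the sums $P$ against $\tau$ and take the real part. In (a), where $\Lambda=-\Lambda$, also take the odd part. Then apply Lemmas 3.3 and 3.2. The factors $e^{CL}$ are absorbed in $N^C$, because $\kappa_+N\ge1$ implies $e^{\nu L}\le CN$. ∎

### 4.2. The exact cost for oscillating references

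Let $\mathcal R_\xi=\{r\in H_0^1(0,L):\|r\|\le1,\ \|r'\|\le\xi\}$.

**Theorem 4.4.** *Fix $L>0$ and one of the configurations* (a)–(c)*, and let $\kappa$ be given by* (2.2)*. For every $a>0$,*
$$\lim_{M\to\infty}\ \sup_{r\in\mathcal R_{a\log M}}E(r,M)=\min\Bigl(1,\frac a\kappa\Bigr).$$
*Consequently, for fixed $\varepsilon\in(0,1)$, the infimum $M(\xi,\varepsilon)$ of those $M$ for which $\sup_{r\in\mathcal R_\xi}E(r,M)\le\varepsilon$ satisfies*
$$\log M(\xi,\varepsilon)\sim\frac{\xi}{\kappa\varepsilon}\qquad(\xi\to\infty).$$

*Proof.* **Lower bound.** Fix $a_1>\kappa$ and $0<\rho<\min(1,a/a_1)$, and put $N=\log M$. Let $y_0=0$ in (a), and $y_0=L/2$ otherwise. Take an even smooth cutoff $\phi$, supported in $(-L/2,L/2)$ and equal to $1$ on $[-L/4,L/4]$. Define
$$\psi(y)=Z_N\,\phi(y-y_0)\,e^{-N(y-y_0)^2}\sin\bigl(a_1N(y-y_0)\bigr),$$
where $Z_N\asymp N^{1/4}$ is chosen so that $\|\psi\|_{L^2(0,L)}=1$. Then $\psi\in H^1_0(0,L)$, $\|\psi'\|=(a_1+o(1))N$, and $\psi$ tends weakly to zero in $L^2$. For large $M$, the reference $r=\rho\psi$ belongs to $\mathcal R_{aN}$.

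By Lemma 3.1, it suffices to consider steady states with $\|w\|_{\mathbf X}\le M+1$ and $\|\theta\|\le3$. We show that $\langle\theta,\psi\rangle\to0$, uniformly over these states.

By Lemmas 3.2 and 3.3, we have $(I+K)\theta=H^\sharp$, where $H/C$ satisfies the hypotheses of Proposition 4.1. Choose $\eta$ so small that $\kappa(\ell-\eta,d+\eta)<a_1$. By (4.1), there is $0<\delta<\min(1,L/4,\ell-\eta)$ such that
$$\omega_{\ell-\eta,d+\eta}(y,s)\le(a_1-2\delta)s\qquad\text{for }|y|\le\delta,\ 0\le s\le\delta.$$
On this rectangle, Proposition 4.1 gives
$$\bigl|H(\zeta)e^{-N\zeta^2+ia_1N\zeta}\bigr|\le N^Cs^{-1/2}e^{-N(y^2+\delta s)}.$$
We move the integral over $[-\delta,\delta]$ to the other three sides of the rectangle, and use $\|H\|\le C$ on the rest of the interval. This yields
$$\Bigl|\int_{-\ell}^\ell H(y)\phi(y)e^{-Ny^2+ia_1Ny}\,dy\Bigr|\le N^Ce^{-\delta^2N}.$$

Taking the imaginary part gives $\langle H^\sharp,\psi\rangle\to0$ in (b) and (c). In (a), the function $H$ is odd, so we obtain $\int_0^LH\psi\to0$. Since $\langle T_f,\psi\rangle\to0$ and $\|(e^{b_fy}-1)\psi\|\to0$, we again have $\langle H^\sharp,\psi\rangle\to0$. As $K$ is compact, $\|K^*\psi\|\to0$. Therefore
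$$\langle\theta,\psi\rangle=\langle H^\sharp,\psi\rangle-\langle\theta,K^*\psi\rangle\to0.$$
It follows that $\|r-\theta\|\ge\langle r-\theta,\psi\rangle=\rho-o(1)$. We now let $\rho$ increase to $\min(1,a/a_1)$ and $a_1$ decrease to $\kappa$.

**Upper bound.** Fix $0<\eta<1/2$. Put $N=(1-\eta)\log M$ and $\Xi=(1-2\eta)\kappa_+N$. For $r\in\mathcal R_{a\log M}$, let $r_1$ be the part of its sine series with wave numbers at most $\Xi$. Then
$$\|r_1\|\le1,\qquad\|r-r_1\|\le\min(1,a\log M/\Xi).$$
The functions $Kr_1-T_f$ lie in a fixed compact set. They are therefore within $\eta$ of their sine projections of a fixed order, which depends on $\eta$. For large $M$, we thus have a sine polynomial $q$, with wave numbers at most $\Xi$, such that
$$\|(I+K)r_1-T_f-q\|\le\eta,\qquad\|q\|\le C_0,$$
where $C_0$ does not depend on $\eta$.

In (b) and (c), set $G(y)=q(y+L/2)$. In (a), set $G=q_0q$, where $q_0$ is a fixed cosine polynomial with $|e^{b_fy}q_0(y)-1|\le\eta$ on $[0,L]$. For large $M$, Lemma 4.3 applies with $A\le CN$. Together with (3.2), it gives a steady state with
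$$\|w\|_{\mathbf X}\le N^Ce^N\le M,\qquad\|\theta-r_1\|\le(1+C_0)\eta+o(1),$$
uniformly in $r$. Letting $M\to\infty$ and then $\eta\to0$ proves the limit.

The last assertion follows by taking $\log M=\xi/a$ with $a$ slightly below and slightly above $\kappa\varepsilon$, since $E$ is nonincreasing in $M$. ∎

### 4.3. The cost of a uniform set point

Now we take $r\equiv1$ and let the length grow, keeping all the coefficients fixed. The cost of a root mean square error $\varepsilon$ is
$$M_\varepsilon(L)=\inf\{M\ge3:E(1,M)\le\varepsilon\sqrt L\}.$$
The output $\theta=0$ already achieves $\varepsilon=1$. We assume that
$$\gamma_fb_p+\gamma_pb_f\ne0.\tag{4.3}$$
This excludes only counter-current flows with equal heat capacity rates, which we call *balanced*.

**Theorem 4.5.** *Assume* (4.3) *and let $0<\varepsilon<1$. In each configuration* (a)–(c)*,*
$$(1-\varepsilon^2)\,\nu\le\liminf_{L\to\infty}\frac{\log\log M_\varepsilon(L)}L\le\limsup_{L\to\infty}\frac{\log\log M_\varepsilon(L)}L\le\nu.$$

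*Proof.* **Lower bound.** Suppose that it fails. Then there are $\rho\in(\varepsilon^2,1)$ and a sequence $L\to\infty$ along which
$$M_\varepsilon(L)<M:=\exp\bigl(e^{(1-\rho)\nu L}\bigr).$$
Lemma 3.1 gives steady states with $\|w\|_{\mathbf X}\le M+1$ and $\|\theta-1\|\le\varepsilon\sqrt L+1$. For $h=(I+K)\theta=H^\sharp$, we have $\|h\|+\|H\|\le L^C$. We first show that $h$ is almost constant on a long interval.

Fix $\rho_1\in(\varepsilon^2,\rho)$, and choose $\eta\in(0,1)$ with $(1-\rho_1)/(d+\eta)>(1-\rho)/d$. By Lemmas 3.2 and 3.3, Proposition 4.1 applies to $H/L^C$ with $N=2\log M$. By (4.2) and the choice of $\eta$, the quantity $N\omega(y,d+\eta)$ tends to zero uniformly for $|y|\le\rho_1\ell$. For these $y$, we obtain $\sum|a_\lambda|e_\lambda(y)\le e^{CL}$.

In the original variable, this means that
$$h(y)=\sum_{\lambda\in\Lambda_f\cup\Lambda_p}c_\lambda e^{\lambda y},$$
where every term is bounded by $e^{CL}$ on an interval $J\subset(0,L)$ of length $\rho_1L$. The set $\Lambda_f\cup\Lambda_p$ is $1$-regular or $2$-regular. We may therefore apply Proposition 4.1 a second time, to $h/L^C$ recentered on $J$, with $N=CL$. For each fixed $\delta>0$, it gives
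$$\sum|c_\lambda|e^{\lambda y}\le L^C\qquad\text{for }y\in J,\ \operatorname{dist}(y,\partial J)\ge\delta L.$$
The nonzero exponents have modulus at least some $\mu>0$. Using the last bound at $y\pm\delta L$, we conclude that
$$|h(y)-c_0|\le L^Ce^{-\mu\delta L}\qquad\text{for }y\in J,\ \operatorname{dist}(y,\partial J)\ge2\delta L.\tag{4.4}$$

Next we show that (4.4) is incompatible with tracking. Choose $\vartheta_0\in C_c^\infty(0,1)$ with $\int\vartheta_0=1$ and $\varepsilon\|\vartheta_0\|<\sqrt{\rho_1}$. Put
$$\vartheta(y)=\frac1{|J|}\,\vartheta_0\Bigl(\frac{y-\inf J}{|J|}\Bigr),\qquad\varphi=-\partial_y(\partial_y+2b_f)(\partial_y+2b_p)\vartheta.$$
Then $\int\varphi=0$ and $\|\varphi\|+\|\vartheta'\|=O(L^{-3/2})$. By (4.4) with $\delta$ small, $\langle h,\varphi\rangle\to0$.

Integration by parts gives $\langle D_f^{-1}\theta,\varphi\rangle=\langle\theta,\vartheta'+2b_p\vartheta\rangle$, and the same identity holds with $f$ and $p$ exchanged. The terms with $k\ge1$ in (3.1) form an operator that is bounded uniformly in $L$. Since $\|\theta\|=O(\sqrt L)$, we get
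$$\langle h,\varphi\rangle=2(\gamma_fb_p+\gamma_pb_f)\langle\theta,\vartheta\rangle+O(L^{-1}).$$
By (4.3), $\langle\theta,\vartheta\rangle\to0$. On the other hand,
$$\langle\theta,\vartheta\rangle\ge1-\|\theta-1\|\,\|\vartheta\|\ge1-\frac{\varepsilon\|\vartheta_0\|}{\sqrt{\rho_1}}-o(1),$$
and the right-hand side has a positive limit. This is a contradiction.

**Upper bound.** Truncating (3.1) at an order independent of $L$ gives a function $g$ with
$$\|(I+K)1-g\|\le\tfrac12\varepsilon\sqrt L,\qquad\|g\|_{H^1(0,L)}\le L^C.$$
In (a), let $G_1$ be the odd extension of $(g-T_f)\mathbf 1_{(0,L)}$, and let $b=b_f$. In (b) and (c), let $G_1(y)=g(y+L/2)\mathbf 1_{(-\ell,\ell)}(y)$, and let $b=0$. Then $G_0=e^{-b|y|}G_1$ satisfies $G_0^\sharp=g$. The supremum and the total variation of $G_1$ are at most $L^C$, so
$$\bigl\|e^{b|y|}\bigl(G_0(\cdot-u)-G_0\bigr)\bigr\|_{L^2(\mathbb R)}\le L^C\bigl(|u|^{1/2}+e^{b|u|}-1\bigr).$$

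Convolve $G_0$ with a Gaussian density of standard deviation $L^{-m}$. If the fixed integer $m$ is large enough, this changes $G_0^\sharp$ by at most $1$ in $L^2(0,L)$. Then discard the frequencies $|\xi|>L^{m+1}$, which changes the convolution uniformly by at most $L^Ce^{-L^2/2}$. The resulting function $G$ is real, is odd in (a), and satisfies $\|G^\sharp-g\|\le2$ for large $L$. Its Fourier measure has total variation at most $L^C$.

Apply Lemma 4.3 with $\eta=1/2$ and $N=L^{m+2}/\kappa_+=e^{\nu L+O(\log L)}$. By (3.2), the steady state obtained satisfies $\|\theta-1\|\le\frac12\varepsilon\sqrt L+3$ and $\|w\|_{\mathbf X}\le e^{2N}$ for large $L$. This proves the upper bound. ∎

**Remark 4.6.** Assumption (4.3) cannot be dropped in configuration (c). When it fails, the pair
$$f=1+\gamma_f\Bigl(\frac{1-x^2}2-\frac y{2b_f}\Bigr),\qquad p=-\gamma_p\Bigl(\frac{1-x^2}2-\frac y{2b_p}\Bigr)$$
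is a steady state with $\theta\equiv1$ and norm $O(L^{3/2})$.

**Remark 4.7.** In configuration (a), both theorems remain true if $M$ bounds the control flux in $L^\infty(0,\infty;L^2(0,1))$ instead of the state. Indeed, the energy inequality then gives $\limsup_t\|w(t)\|_{\mathbf X}\le C(1+L)^CM$, which does not affect the lower bounds. The upper bounds follow from the last assertion of Lemma 4.3.

## 5. Numerical illustrations

The following values of $\kappa$ are obtained from (2.2).

| $L$ | (a) | (b) | (c) |
|---|---|---|---|
| $2$ | $0.173$ | $0.835$ | $0.993$ |
| $10$ | $6.03\times10^{-7}$ | $1.55\times10^{-3}$ | $3.94\times10^{-2}$ |
| $20$ | $9.08\times10^{-14}$ | $6.03\times10^{-7}$ | $7.76\times10^{-4}$ |

By Theorem 4.4, the wave number beyond which tracking fails in the worst case is asymptotic to $\kappa\log M$. Consecutive sine modes differ in wave number by $\pi/L$. Asymptotically, each further mode thus multiplies the cost by an average factor $e^{\pi/(\kappa L)}$. With the feed outlet actuator, this factor is about $9\times10^3$ for the length $L=2$ used in [5]. For $L=10$, it exceeds $10^{200000}$.

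## 6. Conclusion and comments

We have determined the leading term of the logarithmic cost of tracking steady oscillating profiles along the membrane. We have also shown that, under (4.3), a uniform set point has a cost that is doubly exponential in the length. Such temperatures are far outside the range of the linear model. The results should therefore be read as an obstruction to shaping the membrane profile of a long module from its ends, which no observer or disturbance rejection scheme can remove.

Some questions remain open. The lower bounds apply to any class of time-dependent references that contains the steady ones used here, but our upper bounds assume steady references, exact coefficients and no disturbance. The two bounds of Theorem 4.5 meet only as $\varepsilon\to0$. Finally, the four-port lower bounds hold for every choice of controlled ports, but we have not found the exact constant for other choices, such as the two inlets.

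## Appendix A. The exponential sums related to the membrane distillation system

The proofs adapt three classical tools: biorthogonal functions and Ingham-type inequalities [3, 7], the two-constants argument [8], and Hermite's interpolation formula [12].

We use the maximum principle in the following form [8]. If a subharmonic function on a rectangle is bounded above, and its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$.

### A.1. Products and coefficients

Let $(\lambda_n)$ satisfy (3.3), and let $R$ be a large integer. Given $z\in\mathbb C$, call an index $n$ *near* if $|z-\lambda_n^0|<2B$, and *far* otherwise. The number of near indices is bounded. For a far index, the logarithm of $|z-\lambda_n|/|z-\lambda_n^0|$ has modulus at most $2B/|z-\lambda_n^0|$. Summing a harmonic series, we get, for any set $\mathcal F$ of far indices in $[-2R,2R]$,
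$$R^{-C}\le\prod_{n\in\mathcal F}\Bigl|\frac{z-\lambda_n}{z-\lambda_n^0}\Bigr|\le R^C.\tag{A.1}$$

**Lemma A.1.** *For all complex numbers $c_n$,*
$$\sum_{|n|\le R}|c_n|\le R^C\int_{-d}^d\Bigl|\sum_{|n|\le R}c_ne^{i\lambda_ns}\Bigr|\,ds.$$

*Proof.* Fix $|m|\le R$ and consider the entire function
$$F(z)=\cos(dz)\,\frac{\prod_{|n|\le2R,\ n\ne m}(z-\lambda_n)}{\prod_{|n|\le2R}(z-\lambda_n^0)}=\sum_{|n|\le2R}\rho_n\frac{\cos(dz)}{z-\lambda_n^0}.$$
By (A.1), the residues $\rho_n$ of the rational factor are at most $R^C$ in modulus. Moreover,
$$\frac{\cos(dz)}{z-\lambda_n^0}=\pm\frac12\int_{-d}^de^{i(z-\lambda_n^0)s}\,ds.$$
Hence $F(z)=\int_{-d}^de^{izs}\Psi(s)\,ds$, with $\|\Psi\|_\infty\le R^C$.

The function $F$ vanishes at $\lambda_n$ for $|n|\le R$, $n\ne m$. At $z=\lambda_m$, all near indices lie in $[-2R,2R]$, and they include $m$ and the index of the zero of $\cos(dz)$ closest to $z$. The quotient of $\cos(dz)$ by the near denominators is therefore bounded below in modulus. Each near numerator is at least $cR^{-2}$ in modulus, by (3.3). With (A.1), this gives $|F(\lambda_m)|\ge R^{-C}$.

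Integrating the sum against $\Psi$ now bounds $|c_m|$. We conclude by summing over $m$. ∎

### A.2. Proof of Proposition 4.1

Put $\ell'=\ell-\eta$ and $d'=d+\eta$. First, $\omega(y,s)$ is nondecreasing in $s\in[0,d']$. Indeed, for $0<s_0\le d'$, the harmonic function $\omega(y,2s_0-s)-\omega(y,s)$ has nonnegative boundary values on $(-\ell',\ell')\times(0,s_0)$, and so it is nonnegative there.

Take $R=\lceil CN\rceil$ with $C$ large. For $|y|\le\ell'$, the terms of $H$ with $|n|>R$ have moduli summing to at most $1$, and their sum has $L^2(-\ell',\ell')$ norm at most $1$. We may thus discard them and assume that $H$ is a finite sum with $\|H\|_{L^2(-\ell',\ell')}\le2$. Set
$$m(y)=\sum_{|n|\le R}|a_{\lambda_n}|e_{\lambda_n}(y),\qquad Q=\max\Bigl(1,\ \sup_{|y|<\ell'}m(y)e^{-N\omega(y,d')}\Bigr).$$
Notice that $|H(y+is)|\le m(y)\le Ce^N$ for $|y|\le\ell'$.

Let $v$ be the Poisson integral, in the upper half-plane, of $\mathbf 1_{(-\ell',\ell')}\log^+|H|$. The Poisson kernel is at most $1/(\pi s)$, so Jensen's inequality gives $0\le2v\le\log(1+4/(\pi s))$. The subharmonic function
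$$\log|H|-N\omega-v-\frac s{d'}\log Q$$
is at most $\log C$ on each open side of $(-\ell',\ell')\times(0,d')$. We apply the maximum principle, and argue in the same way below the real axis, to obtain
$$|H(y+is)|\le C|s|^{-1/2}\,Q^{|s|/d'}e^{N\omega(y,|s|)}\qquad(0<|s|\le d').\tag{A.2}$$

Now apply Lemma A.1 to $s\mapsto H(y+is)$. By (A.2) and the monotonicity of $\omega$,
$$m(y)\le N^CQ^{d/d'}e^{N\omega(y,d')}.$$
Hence $Q\le N^CQ^{d/d'}$. Since $d<d'$, it follows that $Q\le N^C$ with a larger constant. This is the second estimate of the proposition, and (A.2) then gives the first. ∎

### A.3. Proof of Proposition 4.2

Put $\sigma=\kappa_+N$ and $\chi=\chi_{\ell+\eta,d}$. We have $\sigma\le CN$, and $\sigma\ge1$ implies $\ell\le CN$. If $\sigma$ is below any fixed constant, $P=0$ satisfies the assertion. We therefore assume that $\sigma$ is large. We first approximate with the exponents $\lambda_n^0$, and then move them to $\lambda_n$.

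**Step 1: a periodic function that is large on a contour.** Let $S=\cos(N\chi)$. This function is holomorphic and $2id$-periodic on $|\operatorname{Re}\zeta|<\ell+\eta$. It satisfies $|S|\le e^N$ there, and $|S|\le1$ on the real axis.

By (4.2), there is $0<\delta\le\eta^2/64$, independent of $\ell$, such that
$$|\chi(y+is)-\chi(y)-is\chi'(y)|\le\tfrac\eta4|s|\chi'(y)\qquad\bigl(|y|\le\ell+\tfrac{3\eta}4,\ |s|\le\delta\bigr).\tag{A.3}$$
Since $N\chi'\ge\sigma$ on the real axis, we can choose $y_1\in[\ell+\eta/2,\ell+3\eta/4]$ with $N\chi(y_1)\in\pi\mathbb Z$. Let $\Gamma$ be the positively oriented boundary of $[-y_1,y_1]\times[-\delta,\delta]$.

Recall that $|\cos(u+iv)|^2=\cos^2u+\sinh^2v$. On the horizontal sides of $\Gamma$, (A.3) gives $|S|\ge\frac14e^{(1-\eta/4)\sigma\delta}$. On the vertical sides, it shows that $N\chi$ equals $u+iv$ modulo $\pi$, with $|u|\le|v|$. There, $|S|^2\ge1-u^2+v^2\ge1$.

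**Step 2: approximation with the exponents $\lambda_n^0$.** Define
$$F(\zeta)=e^{i\xi\zeta}\sqrt{\frac\sigma\pi}\int_{-\ell-\eta/4}^{\ell+\eta/4}e^{-\sigma(\zeta-u)^2}\,du.$$
On $[-\ell,\ell]$, we have $|F(y)-e^{i\xi y}|\le e^{-\sigma\eta^2/16}$. Everywhere, $|F(y+is)|\le e^{(1-\eta)\sigma|s|+\sigma s^2}$, and this bound gains a factor $e^{-\sigma\eta^2/16}$ when $|y|\ge\ell+\eta/2$. By Step 1 and the choice of $\delta$,
$$|F/S|\le Ce^{-c\sigma}\quad\text{on }\Gamma.$$
Let $W(z)=\dfrac{\pi/(2d)}{\sinh(\pi z/(2d))}$, and set
$$P^0(z)=\frac1{2\pi i}\oint_\Gamma F(\zeta)\Bigl(1-\frac{S(z)}{S(\zeta)}\Bigr)W(\zeta-z)\,d\zeta.$$
The periodicity of $S$ cancels all the poles of $W$. Thus $P^0$ is holomorphic for $|\operatorname{Re}z|<\ell+\eta$, and $P^0(z+2id)=-P^0(z)$.

For $z\in[-\ell,\ell]$, the first term of the integral equals $F(z)$, and the second is $O(e^{-c\sigma})$. On the lines $\operatorname{Re}z=\pm(\ell+7\eta/8)$, the first term vanishes, and the second is $O(e^N)$. The Fourier expansion in the imaginary direction therefore reads
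$$P^0=\sum_na_ne_{\lambda_n^0},\qquad|a_n|\le Ce^{N-7\eta|\lambda_n^0|/8}.$$
Truncating at $R=\lceil CN\rceil$, we obtain
$$\mathcal E:=e^{i\xi y}-\sum_{|n|\le R}a_ne_{\lambda_n^0},\qquad\|\mathcal E\|_{L^2(-\ell,\ell)}\le N^Ce^{-c\sigma},\qquad\sum|a_n|\le Ce^N.\tag{A.4}$$

**Step 3: moving the exponents.** Remove $0$ from $\Lambda$ if it is present, and shift the indices so that $\lambda_n$ and $\lambda_n^0$ have the same sign. Conditions (3.3) still hold, with other constants. Put
$$\Pi_-(z)=\prod_{-R\le n<0}\frac{z-\lambda_n^0}{z-\lambda_n}=1+\sum_{-R\le n<0}\frac{\rho_n}{z-\lambda_n},$$
and define $\Pi_+$ in the same way with $0\le n\le R$. By (A.1), we have $R^{-C}\le|\Pi_-|\le R^C$ on $\operatorname{Re}z\ge0$. The same bounds hold for $\Pi_+$ on $\operatorname{Re}z\le0$.

Consider the Volterra operator
$$(U_-v)(y)=v(y)+\int_{-\ell}^y\ \sum_{-R\le n<0}\rho_ne^{\lambda_n(y-u)}v(u)\,du.$$
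Its transfer function is $\Pi_-$. By Plancherel's theorem, its norm on $L^2(-\ell,\ell)$ is at most $R^C$.

In the variable $y+\ell$, the Laplace transform of $U_-e_\lambda$ is $e_\lambda(-\ell)\Pi_-(z)/(z-\lambda)$, and $|e_\lambda(-\ell)|\le1$. Suppose that either $\operatorname{Re}\lambda\ge0$, or $\lambda=\lambda_m^0$ with $-R\le m<0$. In the second case, the factor $z-\lambda$ cancels against the numerator of $\Pi_-$. In both cases the poles at the points $\lambda_n$ are at most simple, and (A.1) and (3.3) bound their residues by $R^C$. Consequently,
$$U_-e_\lambda=\sum_{-R\le n<0}O(R^C)\,e_{\lambda_n}+\begin{cases}\Pi_-(\lambda)e_\lambda&\text{if }\operatorname{Re}\lambda\ge0,\\0&\text{if }\lambda=\lambda_m^0,\ -R\le m<0.\end{cases}$$

Let $U_+$ be the corresponding operator with transfer function $\Pi_+$, which integrates from the endpoint $\ell$. It has the same properties with the two half-planes exchanged. The operator $U_-$ replaces the negative exponents $\lambda_n^0$, and $U_+$ then replaces the positive ones. Hence
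$$\frac{U_+U_-\mathcal E}{\Pi_+(i\xi)\Pi_-(i\xi)}=e^{i\xi y}-\sum_{|n|\le R}a_n'e_{\lambda_n}.$$
Compared with (A.4), the bounds on the norm and on the coefficients have grown by at most a factor $R^C$. Every step depends continuously on $\xi$, and the proposition follows. ∎
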